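\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\epsilon}{\varepsilon}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{The Price of Aggregate Consistency:\\ Sharp Limits for Convexified Matching with the Linear Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

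\begin{document}
\maketitle

\begin{abstract}
Convexified matching imputes individual counterfactual outcomes by convex combinations of control outcomes, constrained to reproduce a given aggregate estimate. We determine how short its confidence intervals can be made, over all couplings, for the linear kernel in a fixed dimension $d$. We assume independent covariates with boundedly supported densities and a bounded density ratio, $n$ controls, at least proportionally many treated units, and an aggregate estimate based on correct propensity weights. Although the outcome model is linear, the smallest average length is asymptotic to $\Lambda n^{-2/(d+4)}$. We find $\Lambda$ in closed form, with no smoothness assumption on the densities. The smallest root mean square length has the same order. Its constant solves a variational problem, which we evaluate for uniform designs. The entropic tuning $\lambda\asymp 1/n$ proposed by Hur and Liang misses this order by a power of $n$ in every dimension. For estimation risk, the lower bound extends to all monotone, shift-equivariant imputation rules that reproduce the aggregate. On the cube, dropping either nonnegativity or the aggregate constraint restores an average length of order $n^{-1/2}$.
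\end{abstract}

\keywords{Convexified matching, individual confidence intervals, lower bounds, weak optimal transport, Brenier map, curse of dimensionality.}

\section{Introduction}
An analyst who reports individual treatment effects has reason to want two properties. Each imputed counterfactual should be an average of observed outcomes, so that it does not extrapolate. The individual effects should also add up to a trusted aggregate, such as the difference in means from an experiment. Hur and Liang \cite{HL} obtain both by imputing through a coupling of the treated and control samples. They attach a bias-aware confidence interval to each imputed value, and they relate their entropic objective to the average squared length of these intervals. This raises the question of how much shorter the intervals would be under the best coupling.

We answer this question for the linear kernel, the basic formulation of \cite{HL}, under random sampling of bounded, continuously distributed covariates with overlap (Assumption~\ref{ass}). The outcome model has $d$ parameters, so one might expect length $n^{-1/2}$ from $n$ controls. The optimal order is instead $n^{-2/(d+4)}$. For example, consider a randomized experiment with covariate density $\rho$, noise level $\sigma$, and slope of norm at most $\theta$. The smallest average length of the level $1-\alpha$ intervals is
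\begin{equation}\label{eq:intro}
(2+o_P(1))\,c_d\left\{\omega_d\,\theta^d\,(z_{1-\frac\alpha2}\sigma)^4\Big(\int\rho^{\frac{d+2}{d+3}}\Big)^{d+3}\right\}^{\frac1{d+4}}n^{-\frac2{d+4}},
\end{equation}
where $\omega_d$ is the volume of the unit ball and
\begin{equation}\label{eq:cd}
c_d:=\left(\frac{(d+2)(d+4)}{2^{d/2+3}\,\omega_d}\right)^{\frac2{d+4}}.
\end{equation}
The reason is that good aggregate weights balance convex functions of the covariates. By Jensen's inequality, weights that spread widely around each treated unit without bias would upset this balance. The coupling must therefore either stay local or incur bias.

Bias-aware intervals around linear estimators go back to Donoho \cite{Don} and were developed by Armstrong and Koles\'ar \cite{AK}. In that theory a slow rate reflects a large class of regression functions. Here the class is finite-dimensional, and the slow rate comes from the constraints on the weights. It is well known that regression adjustment uses negative weights \cite{CZ}. Our bound measures the cost of forbidding them while fixing the aggregate. This cost is present even when both groups have the same covariate distribution.

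The bias term of convexified matching is the barycentric cost of weak optimal transport, whose duality with convex functions is due to Gozlan, Roberto, Samson and Tetali \cite{GRST}. Kim, Kim, Ruan and Warren \cite{KKRW} bound its sampling error through Wasserstein distances. That cost has no variance term. Also, an error of order $n^{-1/d}$ is too large for our purpose when $d\ge4$. We control it through the metric entropy of convex functions, as Chizat et al.\ \cite{Chi} do for the quadratic transport cost.

The closest sharp asymptotics concern quadratically regularized transport, studied by Garriz-Molina, Gonz\'alez-Sanz and Mordant \cite{GGM} and, more generally, by Cardoso-Perell\'o, Gonz\'alez-Sanz and Nutz \cite{CGN}. We borrow their use of a truncated Bregman divergence as a dual certificate. Its local profile is the kernel of Epanechnikov \cite{Epa}. In those papers the marginals are continuous and the unregularized problem supplies a convex potential. Here the marginals are empirical and no potential is given, so the upper bound must handle arbitrary sequences of nonsmooth potentials. That step is related to the upper semicontinuity of affine surface area \cite{Lut}. We evaluate the limit by the mass transport method for sharp inequalities \cite{CNV}, and the resulting formula resembles Zador's in quantization \cite{Zad}. We know of no published determination of the optimal length for convexified matching.

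In summary, Section~\ref{sec:eff} gives a lower bound for every coupling and shows that it is attained, constant included. Section~\ref{sec:reg} shows that the tuning proposed in \cite{HL} is polynomially worse. Section~\ref{sec:ext} examines the two constraints separately and extends the lower bound to nonlinear rules. All proofs are in the appendix.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm, $\Delta_n$ for the probability simplex, $1_n$ for the vector of ones, and $a_+=\max(a,0)$. For a convex function $u$, $\nabla^2u$ is its Alexandrov Hessian, defined almost everywhere, and $D_u(x',x)=u(x')-u(x)-\langle\nabla u(x),x'-x\rangle\ge0$ is its Bregman divergence. Unmarked integrals are Lebesgue integrals. Constants $C$ may change from line to line and never depend on $n$.

\section{Efficiency: The Shortest Individual Intervals}\label{sec:eff}
\subsection{Setup}
\paragraph{The Model}
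There are $n$ controls, indexed by $i\in\cC$, and $m$ treated units, indexed by $j\in\cT$, with covariates in $\R^d$. The control outcomes are $Y_i=f_0(x_i)+\epsilon_i$, where $f_0(x)=\langle\beta,x\rangle$ and $\|\beta\|\le\theta$. Given the covariates, the errors are independent $N(0,\sigma^2)$ variables. We treat $\theta,\sigma>0$ as known. The targets are the values $f_0(x_j)$ for $j\in\cT$.

An aggregate estimate $\sum_iw_iY_i$ is specified by weights $w\in\Delta_n$. The couplings that reproduce it are
\[
\cP(w):=\Big\{P=(p_j)_{j\in\cT}:\ p_j=(p_{ij})_{i\in\cC}\in\Delta_n,\quad \frac1m\sum_{j\in\cT}p_j=w\Big\}.
\]
A coupling imputes $\widehat Y_j(0)=\sum_ip_{ij}Y_i$ and leaves the covariate residual $b_j=x_j-\sum_ip_{ij}x_i$.

\begin{assumption}\label{ass}
The dimension $d$ is fixed, $n\to\infty$, and $\liminf m/n>0$.
\begin{enumerate}
\item[(i)] The covariates are independent, with density $\rho_c$ for controls and $\rho_t$ for treated units. Both densities vanish outside $\mathsf B=\{\|x\|\le R\}$, and $\rho_t=r\rho_c$ for a bounded function $r\ge0$.
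\item[(ii)] The weights $w$ depend only on the covariates of the two groups. They satisfy $w_i\ge(1-\delta_n)r(x_i)/n$ for all $i$, where $\delta_n\in[0,1]$ and $\delta_n=O_P(n^{-1/2})$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (ii) covers the difference in means when $\rho_t=\rho_c$. It also covers normalized inverse probability weights for the effect on the treated, with the true propensity score or a root-$n$ consistent fit of a correct logistic model. It implies $\sum_i|w_i-r(x_i)/n|=O_P(n^{-1/2})$. Hence, for each fixed $f$ that is bounded on $\mathsf B$,
\begin{equation}\label{eq:imb}
\mathrm{Imb}(f):=\sum_{i\in\cC}w_if(x_i)-\frac1m\sum_{j\in\cT}f(x_j)=O_P(n^{-1/2}).
\end{equation}
\end{remark}

\paragraph{Interval Length}
Fix a norm $\ell$ on $\R^d\times\R$ with $\ell(b,s)=\ell(b,-s)$, and let $\ell^*$ be its dual norm. The loss from using weights $p$ at a point $x$ is
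\[
\ell_x(p):=\ell\Big(x-\sum_{i\in\cC}p_ix_i,\ \|p\|\Big).
\]
The length of the interval in \cite{HL} and the worst-case root mean squared error correspond, respectively, to
\begin{equation}\label{eq:norms}
\ell^{\mathsf{Len}}(b,s)=2\theta\|b\|+2z_{1-\frac\alpha2}\sigma|s|,\qquad
\ell^{\mathsf{RMSE}}(b,s)=\sqrt{\theta^2\|b\|^2+\sigma^2s^2},
\end{equation}
where $z_{1-\frac\alpha2}$ is the standard normal quantile. For $q\in\{1,2\}$, define
\begin{equation}\label{eq:Lq}
L_q(P):=\Big(\frac1m\sum_{j\in\cT}\ell_{x_j}(p_j)^q\Big)^{1/q},\qquad L_q^\star:=\min_{P\in\cP(w)}L_q(P).
\end{equation}
With $\ell=\ell^{\mathsf{Len}}$, $L_1$ is the average length and $L_2^2$ is the efficiency criterion of \cite{HL}. Since $\ell$ is nondecreasing in $|s|$, the loss $\ell_x(p)$ is jointly convex in $(x,p)$. For both norms in \eqref{eq:norms}, the minimization in \eqref{eq:Lq} is a second-order cone program.

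\subsection{The Sharp Limit}
The order of $L_q^\star$ can be guessed from an identity that holds for every coupling:
\begin{equation}\label{eq:spread}
\frac1m\sum_{j\in\cT}\sum_{i\in\cC}p_{ij}\|x_i-x_j\|^2=\frac2m\sum_{j\in\cT}\langle x_j,b_j\rangle+\mathrm{Imb}(\|\cdot\|^2).
\end{equation}
Weights that spread over a distance $h$ thus force an average residual of order $h^2$, while their standard deviation is of order at least $(nh^d)^{-1/2}$. The two are equal at
\[
h:=n^{-1/(d+4)},
\]
and we keep this notation throughout. To obtain the constant, we replace $\|\cdot\|^2$ by an arbitrary convex function.

\begin{proposition}\label{prop:cert}
Fix any covariates and any $w\in\Delta_n$. Let $u\colon\R^d\to\R$ be convex and differentiable at the treated covariates, and let $\kappa\ge0$ be a function. Put
\[
T(x):=\min_{p\in\Delta_n}\Big\{\sum_{i\in\cC}p_iD_u(x_i,x)+\kappa(x)\|p\|\Big\}\ge0.
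\]
Then every $P\in\cP(w)$ satisfies
\[
\frac1m\sum_{j\in\cT}\ell^*\big(\nabla u(x_j),\kappa(x_j)\big)\,\ell_{x_j}(p_j)\ \ge\ \frac1m\sum_{j\in\cT}T(x_j)-\mathrm{Imb}(u).
\]
\end{proposition}

Call $(u,\kappa)$ \emph{admissible} if $u\colon\R^d\to\R$ is convex and Lipschitz and $\kappa\ge0$ is bounded and measurable. For such a pair, define
\[
\cA(u,\kappa):=c_d\int_{\{\rho_t>0\}}\left(\frac{\kappa^4\det\nabla^2u}{\rho_c^2}\right)^{\frac1{d+4}}\rho_t.
\]
This functional is positively homogeneous of degree one in $(u,\kappa)$. The main result says that the certificates of Proposition~\ref{prop:cert} are asymptotically the only obstruction to short intervals.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $(q,q')=(1,\infty)$ or $(2,2)$. Then $n^{2/(d+4)}L_q^\star\to\Lambda_q$ in probability, where
\begin{equation}\label{eq:Lambda}
\Lambda_q:=\sup\Big\{\cA(u,\kappa):\ (u,\kappa)\text{ admissible},\ \ \|\ell^*(\nabla u,\kappa)\|_{L^{q'}(\rho_t)}\le1\Big\}.
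\end{equation}
Moreover, $0<\Lambda_1\le\Lambda_2<\infty$.
\end{theorem}

\begin{remark}
The lower bound holds simultaneously for all couplings, so it covers every regularizer and every way of tuning it. From part (ii) of Assumption~\ref{ass} it uses only that $\mathrm{Imb}(u)=o_P(h^2)$ for each fixed Lipschitz convex $u$. The upper bound is attained by the convex program \eqref{eq:Lq}, which needs no density estimate or bandwidth once $w$ is given.
\end{remark}

\subsection{Evaluating the Constant}
\begin{theorem}\label{thm:const}
Let $\rho_t$ and $\rho_c$ be as in Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] Let $\bar\kappa(y)$ be the largest $\kappa\ge0$ with $\ell^*(y,\kappa)\le1$, or zero if there is none. Then
\[
\Lambda_1=c_d\left(\int\bar\kappa^4\right)^{\frac1{d+4}}\left(\int_{\{\rho_t>0\}}\rho_t^{\frac{d+4}{d+3}}\rho_c^{-\frac2{d+3}}\right)^{\frac{d+3}{d+4}}.
\]
\item[(b)] If $\rho_t=\rho_c$ is uniform on a bounded Borel set $\Omega$ of volume $|\Omega|>0$, then $\Lambda_2=c_d\,(|\Omega|\,I)^{1/(d+4)}$, where
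\[
I:=\frac{(2d+6)^{d+3}}{(d+4)^{\frac{d+4}2}(d+2)^{\frac{d+2}2}}\int_{\R^d}\max_{\kappa\ge0}\frac{\kappa^4}{(1+\ell^*(y,\kappa)^2)^{d+3}}\,dy.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $\ell^{\mathsf{Len}}$, the function $\bar\kappa$ equals $2z_{1-\frac\alpha2}\sigma$ on the ball of radius $2\theta$ and vanishes elsewhere. This gives \eqref{eq:intro}, and the extremal $\nabla u$ is a Brenier map onto that ball. For uniform designs, both constants depend on $\Omega$ only through its volume, even when $\Omega$ is elongated or disconnected.
\end{remark}

\section{Regularization: The Proposed Tuning}\label{sec:reg}
In our notation, the coupling $\widehat P$ of \cite{HL} solves
\begin{equation}\label{eq:ksc}
\min_{P\in\cP(w)}\ \frac1{2m}\sum_{j\in\cT}\|b_j\|^2+\frac\lambda m\sum_{j\in\cT}\sum_{i\in\cC}p_{ij}\log p_{ij}.
\end{equation}
Assuming that the weights are delocalized, in the sense that $\max_i\widehat p_{ij}=O(1/n)$, Hur and Liang arrive at the choice $\lambda\asymp z_{1-\frac\alpha2}^2\sigma^2/(n\theta^2)$. Under Assumption~\ref{ass}, this choice does not produce delocalized weights.

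\begin{theorem}\label{thm:tuning}
Suppose Assumption~\ref{ass} holds, and let $\widehat P$ solve \eqref{eq:ksc} with $0\le\lambda=O_P(1/n)$. For every $\epsilon>0$, all but an $o_P(1)$ fraction of the treated units satisfy
\[
\|\widehat p_j\|\ \ge\ n^{-(4-d)_+/8-\epsilon}.
\]
\end{theorem}

\begin{remark}
Each interval has length at least $2z_{1-\frac\alpha2}\sigma\|\widehat p_j\|$, and $(4-d)_+/8<2/(d+4)$ for every $d\ge1$. The program \eqref{eq:Lq} therefore improves on this tuning by a power of $n$. For $d\ge4$, the average length under this tuning does not shrink at any polynomial rate.
\end{remark}

\section{Extensions: The Source of the Slow Rate}\label{sec:ext}
\paragraph{Each Constraint Alone}
The next example shows that the two constraints on a coupling can each be harmless when imposed separately.

\begin{proposition}\label{prop:alone}
In Assumption~\ref{ass}, let $\rho_t=\rho_c$ be uniform on $[0,1]^d$ and let $w=1_n/n$.
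\begin{enumerate}
\item[(a)] There are signed weights with $\sum_ip_{ij}=1$ and $\frac1m\sum_jp_j=w$ for which $L_1=O_P(n^{-1/2})$.
\item[(b)] There are weights $p_j\in\Delta_n$, not required to average to $w$, for which $L_1=O_P(n^{-1/2})$.
\end{enumerate}
\end{proposition}

\paragraph{Nonlinear Rules}
One might hope to escape Theorem~\ref{thm:main} by using the outcomes nonlinearly. Call a map $F\colon\R^n\to\R^m$, which may depend on the covariates, a \emph{monotone disaggregation} of $w$ if every $F_j$ is nondecreasing in every outcome and
\[
F(Y+c1_n)=F(Y)+c1_m,\qquad\frac1m\sum_{j\in\cT}F_j(Y)=\langle w,Y\rangle\qquad\forall\,Y\in\R^n,\ c\in\R.
\]
Let $\mathrm{MSE}(F,\beta):=\frac1m\sum_j\E(F_j(Y)-\langle\beta,x_j\rangle)^2$, where the expectation is over the errors.

\begin{theorem}\label{thm:mono}
Fix any covariates and any $w\in\Delta_n$, and take $\ell=\ell^{\mathsf{RMSE}}$. As $F$ ranges over the monotone disaggregations of $w$,
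\[
\min_F\ \E_{\beta\sim N(0,\theta^2I_d)}\,\mathrm{MSE}(F,\beta)=(L_2^\star)^2,\qquad
\inf_F\sup_{\|\beta\|\le\theta}\mathrm{MSE}(F,\beta)\ge c\,(L_2^\star)^2,
\]
where $c>0$ depends only on $d$. Under Assumption~\ref{ass}, $(L_2^\star)^2=(\Lambda_2^2+o_P(1))\,n^{-4/(d+4)}$.
\end{theorem}

\section{Conclusion}
Under Assumption~\ref{ass}, we have determined the best average and root mean square lengths that convexified matching can achieve with the linear kernel. The tuning of \cite{HL} can be improved by a power of $n$, but no coupling improves on $\Lambda_qn^{-2/(d+4)}$. A rule that attains the parametric risk must give up monotonicity, shift equivariance, or exact agreement with the aggregate.

Our optimality results concern averages over units, and they leave room for many individual intervals to be shorter. They do not cover discrete covariates or nonlinear kernels. We also have not determined the best constant attainable within the entropic family \eqref{eq:ksc}.

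\appendix
\section{Proofs}
We use the minimax theorem for continuous convex--concave functions on convex sets, one of which is compact. We also use three standard facts.
\begin{enumerate}
\item[(F1)] A convex function $u\colon\R^d\to\R$ has a second-order Taylor expansion at almost every point. Its distributional Hessian is a matrix-valued Radon measure whose absolutely continuous part has density $\nabla^2u$ \cite[Chapter 6]{EG}.
\item[(F2)] For convex $u\colon\R^d\to\R$ and Borel $f\ge0$, we have $\int f(\nabla u)\det\nabla^2u\le\int f$. Given probability densities $f_1,f_2$, there is a lower semicontinuous convex $u\colon\R^d\to(-\infty,\infty]$ whose gradient, the Brenier map, pushes $f_1$ to $f_2$. It satisfies $f_2(\nabla u)\det\nabla^2u=f_1$ almost everywhere on $\{f_1>0\}$. If $f_2$ has bounded support, $u$ can be taken Lipschitz on $\R^d$. See \cite{McC} and \cite[Chapters 2 and 4]{Vil}.
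\item[(F3)] The convex $1$-Lipschitz functions on $\R^d$ with $|u(0)|\le C_0$ admit, for $0<\epsilon\le C_0$, an $\epsilon$-net in the supremum norm on $\mathsf B$ whose log-cardinality is at most $C\epsilon^{-d/2}$, where $C=C(d,R,C_0)$ \cite{Bro}.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:cert}}
\begin{proof}
We have $\sum_ip_{ij}D_u(x_i,x_j)=\sum_ip_{ij}u(x_i)-u(x_j)+\langle\nabla u(x_j),b_j\rangle$. Therefore
\[
\ell^*(\nabla u(x_j),\kappa(x_j))\,\ell_{x_j}(p_j)\ge\langle\nabla u(x_j),b_j\rangle+\kappa(x_j)\|p_j\|\ge T(x_j)+u(x_j)-\sum_ip_{ij}u(x_i).
\]
Average over $j$ and use $\frac1m\sum_jp_j=w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}
\begin{lemma}\label{lem:water}
Let $D\in\R^n$, $t\in\R$ and $\kappa\ge0$. Then $\langle p,D\rangle+\kappa\|p\|\ge t$ for all $p\in\Delta_n$ if and only if $\sum_i(t-D_i)_+^2\le\kappa^2$.
\end{lemma}
\begin{proof}
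The first condition reads $\sum_ip_i(t-D_i)\le\kappa\|p\|$. It follows from the second by the Cauchy--Schwarz inequality. For the converse, take $p_i\propto(t-D_i)_+$, unless this vector is zero.
\end{proof}

The constant \eqref{eq:cd} comes from the integral $\int(1-\|v\|^2)_+^2\,dv=8\omega_d/((d+2)(d+4))$. By a linear change of variables, for $A\succ0$ and $\kappa,\rho>0$,
\begin{equation}\label{eq:height}
\rho\int\big(t-\tfrac12v^\top Av\big)_+^2\,dv=\kappa^2\quad\Longleftrightarrow\quad t=c_d\Big(\frac{\kappa^4\det A}{\rho^2}\Big)^{\frac1{d+4}}.
\end{equation}

\begin{proof}[Proof of the lower bound]
Fix a pair $(u,\kappa)$ that is feasible in \eqref{eq:Lambda}. On $\{\rho_t>0\}$ put $t_*=c_d(\kappa^4\det\nabla^2u/\rho_c^2)^{1/(d+4)}$. Let $x$ be a Lebesgue point of $\rho_c$ at which $u$ has a second-order expansion and $t_*(x)>0$. Then $A=\nabla^2u(x)\succ0$. Fix $0<t<t_*(x)$ and set
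\[
U=\sum_{i\in\cC}\big(th^2-D_u(x_i,x)\big)_+^2.
\]
Since $nh^{d+4}=1$,
\[
\E U=\int\big(t-h^{-2}D_u(x+hv,x)\big)_+^2\,\rho_c(x+hv)\,dv.
\]
The convex functions $v\mapsto h^{-2}D_u(x+hv,x)$ vanish at zero and converge locally uniformly to $\frac12v^\top Av$. Hence they eventually exceed $t$ outside a fixed ball. It follows that $\E U\to\rho_c(x)\int(t-\frac12v^\top Av)_+^2\,dv$, which is less than $\kappa(x)^2$ by \eqref{eq:height}. Also $\mathrm{Var}(U)\le t^2h^4\,\E U\to0$. By Lemma~\ref{lem:water}, $\P(T(x)\ge th^2)\to1$.

The treated covariates are independent of the controls, and $T\ge0$. For each finite $M$, dominated convergence therefore gives $\E(\min\{t_*(x_j),M\}-h^{-2}T(x_j))_+\to0$. By Markov's inequality and the law of large numbers,
\[
\frac1m\sum_jh^{-2}T(x_j)\ge\int\min(t_*,M)\rho_t-o_P(1).
\]
By H\"older's inequality, the left side in Proposition~\ref{prop:cert} is at most $(1+o_P(1))L_q(P)$, uniformly in $P$. By \eqref{eq:imb}, $\mathrm{Imb}(u)=o_P(h^2)$. Letting $M\to\infty$ and optimizing over $(u,\kappa)$, we get $\P(h^{-2}L_q^\star\ge a)\to1$ for every $a<\Lambda_q$.

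A multiple of the pair $(\sqrt{1+\|x\|^2},1)$ shows that $\Lambda_1>0$. The inequality $\Lambda_1\le\Lambda_2$ is immediate from \eqref{eq:Lambda}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}
We first show that the residuals alone can be made negligible.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{ass}, for every $0<\eta<\min(1/2,2/d)$,
\[
\min_{P\in\cP(w)}\Big(\frac1m\sum_{j\in\cT}\|b_j\|^2\Big)^{1/2}=O_P(n^{-\eta}).
\]
\end{lemma}
\begin{proof}
Write $\mu_Jf=\frac1m\sum_{j\in J}f(x_j)$ for $J\subset\cT$, and $\nu f=\sum_iw_if(x_i)$. Let $\cF$ consist of the differences $f$ of two convex $1$-Lipschitz functions such that $\min_{\mathsf B}f=0$. We claim that, for some $\Xi_n=O_P(1)$,
\begin{equation}\label{eq:chain}
\mu_Jf-\nu f\le C\,\Xi_n\,(|J|/m)^{1-\eta}\,n^{-\eta}\qquad\forall f\in\cF,\ J\subset\cT.
\end{equation}

Put $\epsilon_k=4R\,2^{-k}$. Let $\pi_kf$ approximate $f$ within $\epsilon_k$ on $\mathsf B$ and belong to a net of log-cardinality at most $C2^{kd/2}$, which exists by (F3). Define $f^{(0)}=0$ and $f^{(k)}=\max(f^{(k-1)},\pi_kf-\epsilon_k)$. Then $f-2\epsilon_k\le f^{(k)}\le f$ on $\mathsf B$. Thus
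\[
f=\sum_{k\ge1}2\epsilon_{k-1}\varphi_k,\qquad\varphi_k:=\frac{f^{(k)}-f^{(k-1)}}{2\epsilon_{k-1}}\in[0,1],
\]
and $\varphi_k$ lies in a deterministic family $\Phi_k$ with $\log|\Phi_k|\le C2^{kd/2}$.

For a fixed $\varphi$ with values in $[0,1]$, Bernstein's inequality shows that the square roots of $\mu_\cT\varphi$ and of $\frac1n\sum_ir(x_i)\varphi(x_i)$ are both within $C\sqrt{t/n}$ of $(\int\varphi\rho_t)^{1/2}$, with probability at least $1-4e^{-t}$. A union bound and Assumption~\ref{ass}(ii) give $1\le\Xi_n=O_P(1)$ such that
\[
\sqrt{\mu_\cT\varphi}-\sqrt{\nu\varphi}\le\Xi_n\sqrt{2^{kd/2}/n}\qquad\forall k\ge1,\ \varphi\in\Phi_k.
\]
Let $\delta=|J|/m$. Since $\mu_J\varphi\le\min(\delta,\mu_\cT\varphi)$ and $\nu\varphi\ge0$,
\[
\mu_J\varphi-\nu\varphi\le\min\Big\{\delta,\ 2\Xi_n\sqrt{\delta\,2^{kd/2}/n}\Big\}\le2\Xi_n\delta^{1-\eta}(2^{kd/2}/n)^\eta.
\]
Multiplying by $2\epsilon_{k-1}$ and summing proves \eqref{eq:chain}, because $\eta d/2<1$.

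By the minimax theorem, the quantity in the lemma equals $\min_P\frac1m\sum_j\langle y_j,b_j\rangle$ for some vectors with $\frac1m\sum_j\|y_j\|^2\le1$. By linear programming duality, there are affine functions $a_j$ with slopes $y_j$ for which this value equals
\[
\frac1m\sum_ja_j(x_j)-\nu\big(\max_ja_j\big).
\]
For $l\ge0$ let $u_l=\max\{a_j:\|y_j\|\le2^l\}$, a maximum over a nonempty set. Let $J_l=\{j:\|y_j\|>2^l\}$, so that $|J_l|\le4^{-l}m$. Since $a_j\le u_0+\sum_{l:\,j\in J_l}(u_{l+1}-u_l)$, the value is at most
\[
(\mu_\cT-\nu)u_0+\sum_{l\ge0}(\mu_{J_l}-\nu)(u_{l+1}-u_l).
\]
Subtract from each function its minimum over $\mathsf B$. This leaves the first term unchanged and cannot decrease the others, as $u_{l+1}\ge u_l$. Now \eqref{eq:chain} bounds the total by $C\Xi_nn^{-\eta}(1+\sum_l2^{l+1}4^{-l(1-\eta)})$. The series converges because $\eta<1/2$.
\end{proof}

\begin{proof}[Proof of the upper bound]
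We work on the event $\frac1n\sum_ir(x_i)\ge\frac12$, whose probability tends to one. Put $w_i^\circ=r(x_i)/\sum_{i'}r(x_{i'})\le C/n$.

\paragraph{Step 1: Coupling the controls with themselves}
Call $(\tilde p_i)_{i\in\cC}$ a \emph{self-coupling} if $\tilde p_i\in\Delta_n$ and $\sum_iw_i^\circ\tilde p_i=w^\circ$. Let $S_q$ be the minimum of $(\sum_iw_i^\circ\ell_{x_i}(\tilde p_i)^q)^{1/q}$ over self-couplings.

The weights $w^\circ$ satisfy Assumption~\ref{ass}(ii). Lemma~\ref{lem:bias}, with $\eta>2/(d+4)$, gives $P'\in\cP(w^\circ)$ whose residuals $b_j'$ have root mean square $o_P(h^2)$. For an optimal self-coupling, set $p_j=\sum_ip'_{ij}\tilde p_i$. Then $P\in\cP(w^\circ)$, and joint convexity gives
\[
\ell_{x_j}(p_j)\le\ell(b_j',0)+\sum_ip'_{ij}\,\ell_{x_i}(\tilde p_i).
\]
The inequalities of Minkowski and Jensen yield $L_q(P)\le S_q+o_P(h^2)$.

By Assumption~\ref{ass}(ii), $w=(1-\delta)w^\circ+\delta\bar w$ for some $\bar w\in\Delta_n$ and $\delta=O_P(n^{-1/2})$. Replacing each $p_j$ by $(1-\delta)p_j+\delta\bar w$ gives a member of $\cP(w)$ and raises each loss by at most $C\delta$. Hence
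\begin{equation}\label{eq:self}
L_q^\star\le S_q+o_P(h^2).
\end{equation}

\paragraph{Step 2: Duality}
Let $\gamma=0$ if $q=1$ and $\gamma=\frac12$ if $q=2$. For $M\ge1$ define $\Psi_M(a)=\sup_{0\le s\le M}(sa-\gamma s^2)$ and
\[
W_M:=\min_{\text{self-couplings}}\ \sum_iw_i^\circ\,\Psi_M\big(h^{-2}\ell_{x_i}(\tilde p_i)\big).
\]
If $q=1$, then $W_1=h^{-2}S_1$. If $q=2$, then $W_\infty=\frac12h^{-4}S_2^2$, and $W_\infty=W_M$ once $M\ge Ch^{-2}$, because the losses are bounded.

Fix a finite $M$ and let $K_M=\{\xi=(y,\kappa):\kappa\ge0,\ \ell^*(\xi)\le M\}$. For a multiplier $\psi\in\R^n$ of the marginal constraint, define
\begin{align*}
a_\xi(x)&:=\langle y,x\rangle+\min_{p\in\Delta_n}\Big\{\sum_ip_i(\psi_i-\langle y,x_i\rangle)+\kappa\|p\|\Big\},\\
u_M(x)&:=\min_{p\in\Delta_n}\big\{\langle p,\psi\rangle+h^2\Psi_M(h^{-2}\ell_x(p))\big\}=\max_{\xi\in K_M}\big\{a_\xi(x)-\gamma h^2\ell^*(\xi)^2\big\}.
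\end{align*}
The last equality is the minimax theorem. In particular, $u_M$ is convex and $CM$-Lipschitz. Put $g_i^M=h^{-2}(u_M(x_i)-\psi_i)$. A second use of the minimax theorem gives $W_M=\sup_\psi\sum_iw_i^\circ g_i^M$. By Lemma~\ref{lem:water},
\begin{equation}\label{eq:budget}
\sum_{i\in\cC}\big(a_\xi(x_i)-\psi_i\big)_+^2\le\kappa^2\qquad\forall\,\xi=(y,\kappa)\in K_M.
\end{equation}

Since $a_\xi\le u_M+\gamma h^2M^2$, the left side of \eqref{eq:budget} is unchanged if we keep $a_\xi$ and lower $\psi_i$ to $\min\{\psi_i,u_M(x_i)+\gamma h^2M^2\}$. By Lemma~\ref{lem:water}, the lowered multiplier generates the same $a_\xi$ for $\xi\in K_M$, and hence the same $u_M$. Therefore
\begin{equation}\label{eq:dual}
W_M=\sup_\psi\sum_iw_i^\circ\max(g_i^M,-\gamma M^2),
\end{equation}
and the supremum may be restricted to multipliers with $g_i^M\ge-\gamma M^2$ for all $i$.

\paragraph{Step 3: A counting bound}
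Fix any $\psi$. Let $\xi_i=(y_i,\kappa_i)$ attain the maximum defining $u_M(x_i)$, so that $y_i$ is a subgradient of $u_M$ at $x_i$. Put $s_i=\ell^*(\xi_i)$ and $e_i=g_i^M+\gamma s_i^2$. We claim that
\begin{equation}\label{eq:count}
\#\{i:\ s_i\le H,\ e_i\ge2Ht\}\le Cn\,t^{-(d+4)/2}\qquad\forall H,t>0,
\end{equation}
with $C$ independent of $M$, $H$, $t$ and $\psi$. The argument adapts Dudley's approximation of convex bodies \cite{Dud}.

For the indices being counted, \eqref{eq:budget} gives $h^2e_i=a_{\xi_i}(x_i)-\psi_i\le\kappa_i\le CH$. We may thus assume $th^2\le C$. Their points $x_i+y_i/H$ lie in a fixed ball. Partition it into at most $C(th^2)^{-d/2}$ cells of diameter at most $h\sqrt t$. In each occupied cell choose a counted index $k$ with the largest $s_k$. For any counted $i$ in that cell,
\begin{align*}
u_M(x_i)-u_M(x_k)-\langle y_k,x_i-x_k\rangle&\le\langle y_i-y_k,x_i-x_k\rangle\\
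&\le\tfrac H4\big\|x_i-x_k+(y_i-y_k)/H\big\|^2\le Hth^2.
\end{align*}
It follows that $a_{\xi_k}(x_i)-\psi_i\ge h^2(g_i^M+\gamma s_k^2-Ht)\ge h^2(e_i-Ht)\ge Hth^2$. By \eqref{eq:budget} for $\xi_k$, the cell contains at most $C(th^2)^{-2}$ counted indices. Since $h^{-(d+4)}=n$, this proves \eqref{eq:count}.

Let $\vartheta=(d+2)/(d+4)\in(\frac12,1)$. For any $J\subset\{i:s_i\le H\}$, integrating the tail bound gives
\begin{equation}\label{eq:layer}
\sum_{i\in J}w_i^\circ e_i\le2H\int_0^\infty\min\{w^\circ(J),Ct^{-(d+4)/2}\}\,dt\le CH\,w^\circ(J)^\vartheta.
\end{equation}

\paragraph{Step 4: Truncation when $q=2$}
Fix a finite $M\ge1$, and take a finite $M'\ge M$ with $W_{M'}=W_\infty$. Choose $\psi$ with $\sum_iw_i^\circ g_i^{M'}\ge W_\infty-1/M$. Define $s_i$ and $e_i$ at level $M'$, and put $V=\sum_iw_i^\circ s_i^2$. Apply \eqref{eq:layer} to the layers $\{2^kH<s_i\le2^{k+1}H\}$, whose weights are at most $V/(2^kH)^2$. This gives
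\begin{equation}\label{eq:tail}
\sum_{i:\,s_i>H}w_i^\circ e_i\le CV^\vartheta H^{1-2\vartheta}.
\end{equation}
Taking $H=1$ in \eqref{eq:layer} and \eqref{eq:tail}, we obtain
\[
-1\le W_\infty-1\le\sum_iw_i^\circ g_i^{M'}\le C+CV^\vartheta-V/2.
\]
Hence $V\le C$ and $W_\infty\le C$. Together with \eqref{eq:self} and the lower bound, this shows that $\Lambda_2<\infty$.

If $s_i\le M$, then $g_i^M=g_i^{M'}$. If $s_i>M$, then $-\gamma M^2\ge g_i^{M'}-e_i$. Using this $\psi$ in \eqref{eq:dual}, and \eqref{eq:tail} with $H=M$, gives
\begin{equation}\label{eq:trunc}
W_\infty\le W_M+CM^{-d/(d+4)},
\end{equation}
with $C$ independent of $M$.

\paragraph{Step 5: Passing to the limit}
For either value of $q$ and fixed finite $M$, we will prove that
\begin{equation}\label{eq:goal}
W_M\le\sup\Big\{\cA(u,\kappa)-\gamma\int\ell^*(\nabla u,\kappa)^2\rho_t\Big\}+o_P(1),
\end{equation}
where the supremum is over admissible pairs with $\ell^*(\nabla u,\kappa)\le M$ almost everywhere. This suffices. For $q=1$ and $M=1$, the supremum is at most $\Lambda_1$. For $q=2$, homogeneity bounds it by $\sup_{s\ge0}(\Lambda_2s-s^2/2)=\Lambda_2^2/2$. The theorem then follows from \eqref{eq:self} and \eqref{eq:trunc}.

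We use countably many test objects. Let $\zeta$ range over a countable family of nonnegative $C_c^\infty$ functions, rich enough to determine inequalities between Radon measures. Let $E=\{\rho_c\ge a\}$ for rational $a>0$, and put $\chi=\zeta1_E/\rho_c$, a bounded function. Let $k$ range over the probability densities $k(v)\propto(1-v^\top Bv)_+$ with rational $B\succ0$, and put $\Sigma_k=\int vv^\top k(v)\,dv$. Define
\[
\phi_i(x)=\frac{\chi(x_i)}{nh^d}\,k\Big(\frac{x-x_i}h\Big),\qquad G_n=\sum_i\phi_i,\qquad Q_n=h^{-4}\sum_i\phi_i^2.
\]
The following limits hold in probability.
\begin{enumerate}
\item[(a)] $\frac1n\sum_if(x_i)^2\to\int f^2\rho_c$ for each $f$ in the rational span of $r$ and the functions $\chi$. Also $\frac1n\sum_ir(x_i)\to1$.
\item[(b)] $h^{-2}\sup_u|\frac1n\sum_i\chi(x_i)u(x_i)-\int\chi u\rho_c|\to0$, where $u$ ranges over convex $1$-Lipschitz functions with $|u(0)|\le1$. Indeed, by (F3) and Dudley's entropy bound, the supremum has mean $O(n^{-\eta})$ for every $\eta<\min(1/2,2/d)$.
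\item[(c)] $G_n\to\chi\rho_c$ and $Q_n\to\|k\|_{L^2}^2\chi^2\rho_c$ in $L^1(\R^d)$. Indeed, $nh^d=h^{-4}$, so their means are mollifications of these limits. Their variances are uniformly $O(h^4)$, and their supports lie in a fixed ball.
\end{enumerate}
Every subsequence has a further subsequence along which all these limits hold almost surely. It is enough to bound $\limsup W_M$ along it, for a fixed realization. Pass to a subsequence that attains this limit superior.

Choose multipliers with $g_i:=g_i^M\ge-\gamma M^2$ and $\sum_iw_i^\circ g_i=W_M-o(1)$. Write $u^{(n)}$ for the corresponding $u_M$, and shift $\psi$ by a constant so that $u^{(n)}(0)=0$. Along a further subsequence, $u^{(n)}$ converges locally uniformly to a Lipschitz convex function $u$. By convexity, $\nabla u^{(n)}\to\nabla u$ almost everywhere.

Since $-\gamma M^2\le g_i\le e_i$ and $(d+4)/2>2$, \eqref{eq:count} shows that $\frac1n\sum_ig_i^2$ is bounded. By (a), the Cauchy--Schwarz inequality, a diagonal argument and the Riesz representation theorem, we may assume that some $g\in L^2(\rho_c)$ satisfies $\frac1n\sum_ig_if(x_i)\to\int gf\rho_c$ for all $f$ in (a). In particular,
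\begin{equation}\label{eq:glimit}
W_M\to\int g\rho_t,\qquad\frac1n\sum_ig_i\chi(x_i)\to\int_E\zeta g.
\end{equation}

For $y$ with $(y,0)\in K_M$ and for $s,e\ge0$, define
\[
\Gamma(y,s,e):=\max_{\kappa:\,(y,\kappa)\in K_M}\big\{\kappa s-\gamma\ell^*(y,\kappa)^2e\big\}.
\]
This function is upper semicontinuous in $y$. It is positively homogeneous and uniformly Lipschitz in $(s,e)$. If $u^{(n)}$ is differentiable at $x$, a maximizer $\xi$ defining $u^{(n)}(x)$ has $y=\nabla u^{(n)}(x)$, and
\[
h^{-2}(a_\xi(x_i)-\psi_i)=g_i+\gamma\ell^*(\xi)^2-h^{-2}D_{u^{(n)}}(x_i,x).
\]
Multiply by $\phi_i(x)$ and sum over $i$. By \eqref{eq:budget} and the Cauchy--Schwarz inequality, the left side sums to at most $\kappa\sqrt{Q_n(x)}$. Integrating over $x\in\R^d$ gives
\begin{equation}\label{eq:local}
\frac1n\sum_ig_i\chi(x_i)\le\frac1{nh^2}\sum_i\chi(x_i)J_n(x_i)+\int\Gamma\big(\nabla u^{(n)},\sqrt{Q_n},G_n\big),
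\end{equation}
where $J_n(x)=\int k(v)D_{u^{(n)}}(x,x+hv)\,dv\ge0$.

Consider the last term of \eqref{eq:local}. By (c) and the bounded supports, $\sqrt{Q_n}\to\|k\|_{L^2}\chi\sqrt{\rho_c}$ in $L^1$. We may therefore replace $\sqrt{Q_n}$ and $G_n$ by their limits. The reverse Fatou lemma and homogeneity then bound the limit superior of this term by
\[
\int_E\zeta\,\Gamma\big(\nabla u,\|k\|_{L^2}/\sqrt{\rho_c},1\big).
\]

For the other term, put $\tilde k=k+\mathrm{div}(vk)$, which is bounded and compactly supported. Integration by parts gives
\[
J_n(x)=u^{(n)}(x)-\int\tilde k(v)u^{(n)}(x+hv)\,dv,
\]
as well as $\int\tilde k=1$, $\int v\tilde k=0$ and $\int vv^\top\tilde k=-\Sigma_k$. Applying (b) to a fixed multiple of $u^{(n)}$ and its translates, and then using $J_n\ge0$, we get
\[
\frac1n\sum_i\chi(x_i)J_n(x_i)=\int_E\zeta J_n+o(h^2)\le\int\zeta J_n+o(h^2).
\]
A Taylor expansion of $\zeta$ shows that
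\[
h^{-2}\int\zeta J_n=\int u^{(n)}(x)\,h^{-2}\Big(\zeta(x)-\int\tilde k(v)\zeta(x-hv)\,dv\Big)dx\ \to\ \frac12\int u\,\tr(\Sigma_k\nabla^2\zeta).
\]
With \eqref{eq:glimit}, the limit of \eqref{eq:local} is thus
\[
\int_E\zeta\Big(g-\Gamma\big(\nabla u,\|k\|_{L^2}/\sqrt{\rho_c},1\big)\Big)\le\frac12\int u\,\tr(\Sigma_k\nabla^2\zeta).
\]
As $\zeta$ varies, this is an inequality between Radon measures. Take absolutely continuous parts using (F1), and let $E$ increase to $\{\rho_c>0\}$. Almost everywhere on that set,
\begin{equation}\label{eq:pointwise}
g\le\tfrac12\tr(\Sigma_k\nabla^2u)+\Gamma\big(\nabla u,\|k\|_{L^2}/\sqrt{\rho_c},1\big)
\end{equation}
for all rational $B\succ0$, and hence by continuity for all $B\succ0$.

\paragraph{Step 6: Choosing the kernel}
Fix a point $x$ at which \eqref{eq:pointwise} holds. Let $A=\nabla^2u(x)+\epsilon I_d$ with $\epsilon>0$. For $t>0$, let $f_t(v)=(t-\frac12v^\top Av)_+$ and $k_t=f_t/\int f_t$. By scaling,
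\[
\tfrac12\tr(\Sigma_{k_t}A)+\kappa\|k_t\|_{L^2}/\sqrt{\rho_c(x)}=C_1t+C_2\kappa t^{-d/4},
\]
where $C_1,C_2>0$ do not depend on $t$ or $\kappa$. If $\kappa>0$ and $t$ is as in \eqref{eq:height} with $\rho=\rho_c(x)$, the two terms on the left equal $t-\int f_t^2/\int f_t$ and $\int f_t^2/\int f_t$. Their sum is then $t$. If $\kappa=0$, the infimum over $t$ is zero.

The function $C_1t+C_2\kappa t^{-d/4}-\gamma\ell^*(\nabla u(x),\kappa)^2$ is convex in $t$ and concave in $\kappa$, and $\kappa$ ranges over a compact interval. We may therefore exchange the infimum over $t$ with the maximum over $\kappa$ in \eqref{eq:pointwise}. Letting $\epsilon\downarrow0$ gives
\[
g(x)\le\max_{\kappa:\,(\nabla u(x),\kappa)\in K_M}\Big\{c_d\Big(\frac{\kappa^4\det\nabla^2u(x)}{\rho_c(x)^2}\Big)^{\frac1{d+4}}-\gamma\ell^*(\nabla u(x),\kappa)^2\Big\}.
\]
Choose a measurable maximizer $\kappa(x)$, and set $\kappa=0$ where $\rho_c=0$. Integrating against $\rho_t$ and using \eqref{eq:glimit} proves \eqref{eq:goal}.
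\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}
\begin{proof}
(a) Let $f=\rho_t^{(d+4)/(d+3)}\rho_c^{-2/(d+3)}$ on $\{\rho_t>0\}$ and $f=0$ elsewhere. It is integrable, since $f\le C\rho_t^{(d+2)/(d+3)}$ and its support is bounded. A feasible pair has $\kappa\le\bar\kappa(\nabla u)$ almost everywhere on $\{f>0\}$. By H\"older's inequality and (F2),
\[
\cA(u,\kappa)\le c_d\int\big(\bar\kappa(\nabla u)^4\det\nabla^2u\big)^{\frac1{d+4}}f^{\frac{d+3}{d+4}}\le c_d\Big(\int\bar\kappa^4\Big)^{\frac1{d+4}}\Big(\int f\Big)^{\frac{d+3}{d+4}}.
\]
Now let $\nabla u$ be the Brenier map from $f/\int f$ to the boundedly supported density $\bar\kappa^4/\int\bar\kappa^4$, and let $\kappa=\bar\kappa(\nabla u)$. This pair is feasible, and the equation in (F2) makes both inequalities equalities.

(b) For $a\in(0,1)$, put $N_a(y,\kappa)=1-a+a\,\ell^*(y,\kappa)^2$ and
\[
H(a)=\int\max_{\kappa\ge0}\kappa^4N_a(y,\kappa)^{-(d+3)}\,dy.
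\]
The integrand is $O((1+\|y\|)^{-2d-2})$, so $H$ is finite. Rescaling $(y,\kappa)$ by $\sqrt{(1-a)/a}$ shows that $H(a)$ is $a^{-(d+4)/2}(1-a)^{-(d+2)/2}$ times the integral in the statement. Its minimum is $I$, attained at $a_*=(d+4)/(2d+6)$.

A feasible pair has $\int_\Omega N_{a_*}(\nabla u,\kappa)\le|\Omega|$. By H\"older's inequality and (F2),
\[
\cA(u,\kappa)\le c_d|\Omega|^{-\frac{d+2}{d+4}}\left(\int_\Omega\frac{\kappa^4\det\nabla^2u}{N_{a_*}(\nabla u,\kappa)^{d+3}}\right)^{\frac1{d+4}}|\Omega|^{\frac{d+3}{d+4}}\le c_d(|\Omega|I)^{\frac1{d+4}}.
\]

For the reverse inequality, let $\kappa_*(y)$ be a measurable maximizer in $H(a_*)$. Comparison with $\kappa=1+\|y\|$ shows that $\kappa_*(y)\le C(1+\|y\|)$. The differentiable function $a\mapsto\int\kappa_*^4N_a(y,\kappa_*)^{-(d+3)}\,dy$ lies below $H$ and touches it at $a_*$. Its derivative there is therefore $H'(a_*)=0$. For
\[
\nu(y):=\kappa_*(y)^4\,N_{a_*}(y,\kappa_*(y))^{-(d+4)}/I,
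\]
this says that $\int\ell^*(y,\kappa_*)^2\nu=\int\nu$. Since $\int N_{a_*}(y,\kappa_*)\nu=1$, both integrals equal one.

Let $\nabla u$ be the Brenier map from $\rho_t$ to $\nu$, and let $\kappa=\kappa_*(\nabla u)$ on $\Omega$. Then $\|\ell^*(\nabla u,\kappa)\|_{L^2(\rho_t)}=1$. By (F2), $\kappa^4\det\nabla^2u=IN_{a_*}(\nabla u,\kappa)^{d+4}/|\Omega|$ on $\Omega$, so the integral defining $\cA(u,\kappa)$ equals $c_d(|\Omega|I)^{1/(d+4)}$.

It remains to approximate this pair by admissible ones. For large $L$, put $u_L(x)=\inf_{x'}\{u(x')+L\|x-x'\|\}$, $\Omega_L=\Omega\cap\{\|\nabla u\|\le L\}$ and $\kappa_L=\kappa1_{\Omega_L}$. The function $u_L$ is convex and $L$-Lipschitz. It equals $u$ on $\Omega_L$, so their gradients and Hessians agree almost everywhere there. On the rest of $\Omega$, $\|\nabla u_L\|\le\|\nabla u\|$. By monotone and dominated convergence, $\cA(u_L,\kappa_L)\to\cA(u,\kappa)$ and $\|\ell^*(\nabla u_L,\kappa_L)\|_{L^2(\rho_t)}\to1$. Homogeneity finishes the proof.
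\end{proof}

\subsection{Proof of Theorem \ref{thm:tuning}}
\begin{proof}
Let $\eta_0=\min(1/2,2/d)$. The entropy term in \eqref{eq:ksc} lies in $[-\lambda\log n,0]$. Comparing $\widehat P$ with the coupling of Lemma~\ref{lem:bias} gives $\frac1m\sum_j\|\widehat b_j\|^2=o_P(n^{-2\eta})$ for every $\eta<\eta_0$. Fix such an $\eta>0$ and put $\delta=n^{-\eta/2}$. By \eqref{eq:spread} and \eqref{eq:imb},
\[
\frac1m\sum_j\sum_i\widehat p_{ij}\|x_i-x_j\|^2=o_P(\delta^2).
\]
Hence all but an $o_P(1)$ fraction of the treated units put at least half of their weight on controls within distance $\delta$.

At a Lebesgue point $x$ of $\rho_c$, the expected number of controls within distance $\delta$ of $x$ is $O(n\delta^d)$. By Markov's inequality and dominated convergence, all but an $o_P(1)$ fraction of the treated units have at most $n\delta^d\log n$ such controls. For a unit with both properties, the Cauchy--Schwarz inequality gives
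\[
\|\widehat p_j\|\ge\tfrac12(n\delta^d\log n)^{-1/2}=\tfrac12\,n^{-1/2+\eta d/4}(\log n)^{-1/2}.
\]
As $\eta\uparrow\eta_0$, the exponent tends to $-(4-d)_+/8$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:alone}}
\begin{proof}
(a) Let $\bar x_c$ and $\bar x_t$ be the group means, and let $\widehat\Sigma=\frac1n\sum_i(x_i-\bar x_c)(x_i-\bar x_c)^\top$. Set
\[
p_{ij}=\frac1n\Big(1+(x_j-\bar x_t)^\top\widehat\Sigma^{-1}(x_i-\bar x_c)\Big).
\]
Both sum constraints hold. Moreover, $b_j=\bar x_t-\bar x_c=O_P(n^{-1/2})$, and $n\|p_j\|^2=1+(x_j-\bar x_t)^\top\widehat\Sigma^{-1}(x_j-\bar x_t)=O_P(1)$ uniformly in $j$.

(b) The largest axis-parallel box in the cube centered at $x$ has volume $V(x)=\prod_{k=1}^d2\min(x^{(k)},1-x^{(k)})$. Let $p_j$ be uniform on the $N_j$ controls in the box around $x_j$, and arbitrary if $N_j=0$. Given $x_j$ and $N_j\ge1$, these controls are independent with mean $x_j$. Thus $\|b_j\|^2$ has conditional mean at most $d/N_j$, and $\|p_j\|^2=1/N_j$. Since the loss is bounded and $N_j$ is binomial,
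\[
\E[\ell_{x_j}(p_j)^2\mid x_j]\le C\,\E[(N_j+1)^{-1}\mid x_j]\le\frac C{nV(x_j)}.
\]
The function $V^{-1/2}$ is integrable on the cube, so $\E L_1\le Cn^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mono}}
\begin{proof}
We follow the proof of the van Trees inequality \cite{GL}. Give $\beta$ either the prior $N(0,\theta^2I_d)$ or the prior with density proportional to $(1-\|\beta\|^2/\theta^2)_+^2$. In both cases the score $S$, the gradient of the log density at $\beta$, has mean zero and covariance $\iota I_d$. Here $\iota=\theta^{-2}$ for the first prior, and $\iota=C(d)\theta^{-2}$ with $C(d)<\infty$ for the second.

Monotonicity and shift equivariance make $F$ $1$-Lipschitz in the supremum norm, and hence differentiable almost everywhere. Since $Y$ has a density, we can define $p_{ij}=\E\,\partial_iF_j(Y)$, averaging over both $\beta$ and the errors. Differentiating the three defining properties of $F$ shows that $P\in\cP(w)$.

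Let $Z_j=F_j(Y)-\langle\beta,x_j\rangle$. Integration by parts gives $\E[Z_j\epsilon_i]=\sigma^2p_{ij}$ and $\E[Z_jS]=b_j$. The variables $\epsilon_i/\sigma$ and the coordinates of $S/\sqrt\iota$ are orthonormal. By Bessel's inequality,
\[
\E Z_j^2\ge\iota^{-1}\|b_j\|^2+\sigma^2\|p_j\|^2.
\]
Average over $j$. Under the Gaussian prior, the right side is then at least $(L_2^\star)^2$, and the linear rule given by an optimal coupling attains this value. The second prior is supported on $\{\|\beta\|\le\theta\}$ and gives the worst-case bound with $c=\min\{1,1/C(d)\}$. The final assertion is Theorem~\ref{thm:main}.
\end{proof}

\end{document}
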